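# Minimax subsampling for generalized additive models with marginal summaries of the full data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage subsampling for a generalized additive model (GAM) evaluates a pilot fit at all $n$ observations and uses the residuals only to set sampling probabilities. We determine what a subsample of size $r$ can achieve when one-dimensional marginal sums from that pass are also kept. The model has a canonical link, a fixed number $d\ge2$ of components of known Hölder smoothness $s\ge3/2$, and a covariate density of known smoothness $\alpha\ge0$ that is bounded away from zero and infinity. The summaries are one batch of polylogarithmically many full-data scores and Hessian–vector products, trusted only up to the order of their sampling error. Up to a power of $\log n$, the minimax $L_2$ error is $r^{-\kappa}+n^{-s/(2s+1)}$, where

$$\kappa=\max\left\{\frac{s(4s+1)}{(2s+1)^2},\ \frac12+\frac{2s\alpha}{(2s+1)(2\alpha+1)},\ \frac{2\alpha+1}{2\alpha+2}\right\}.$$

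The lower bound allows any sequential, response-dependent Poisson sampling after a uniform pilot. The upper bound uses uniform sampling and has no logarithmic factor. We also find the exponents when summaries are absent or are fixed before the pilot. For $s=2$, the full-data rate requires a subsample of nearly linear size without summaries. With them, $n^{5/9}$ observations suffice for every $\alpha$, and $n^{12/25}$ suffice for $\alpha=2$.

**Keywords** Big data analysis · Minimax rate · Summary statistics · Undersmoothing

## 1 Introduction

When a dataset is too large to be fitted repeatedly, a common remedy is to fit the model to a small, carefully chosen part of it. The basic questions are how small that part can be and how it should be chosen.

Wang et al. (2018) derive A- and L-optimal subsampling probabilities for logistic regression, and Ai et al. (2021) extend them to generalized linear models. Li et al. (2025) bring this approach to GAMs with a fixed spline basis. Their algorithm fits a uniform pilot, computes the residual of every observation, and draws a second subsample that favours large residuals. Related designs exist for additive Cox models (Han et al. 2026) and kernel methods (Vayness and Sangnier 2026). Zhang et al. (2023) select subsamples for additive models by approximating an orthogonal array.

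A second line of work combines a small sample with aggregates from a large one. It includes survey calibration (Deville and Särndal 1992) and estimation with external summaries (Chatterjee et al. 2016). In parametric models, one full-data score evaluated at a pilot reduces the subsampling error from $r^{-1/2}$ to $r^{-1}$ (Jordan et al. 2019; Su and Wang 2024).

The two lines meet naturally in a GAM. Its score consists of residual sums along each covariate separately, so the pass made by Li et al. (2025) can produce it at little extra cost. These sums do not describe the dependence between covariates, which must still be learned from the subsample. The full-data rate is $n^{-s/(2s+1)}$ (Stone 1986), but we know of no minimax theory for the combination of a subsample and such summaries.

This article supplies that theory for canonical-link GAMs with $d\ge2$ components of smoothness $s\ge3/2$ and a bounded, nondegenerate covariate density of smoothness $\alpha$. Within the two-stage scheme of Algorithm 1, and up to logarithmic factors, we prove three things.

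1. Without summaries, no sampling probabilities improve on the rate $r^{-s/(2s+1)}$ of uniform sampling.
2. Summaries fixed before the pilot improve this rate exactly when $\alpha>s$.
3. Summaries chosen after the pilot always improve it, until the full-data rate is reached. The optimal exponent has three regimes.

The last exponent is strictly larger than $s/(2s+1)+\alpha/(2\alpha+1)$, the value suggested by multiplying the pilot error by a univariate smoothing error. For $\alpha>s-1/2$ it also exceeds $2s/(2s+1)$. The subsampling error is then smaller than the squared pilot error, which is the usual remainder bound for a Newton step with the entire full-data Hessian.

Our estimating equations are related to smooth backfitting (Mammen et al. 1999; Yu et al. 2008), and we solve them with a control variate in the manner of Johnson and Zhang (2013). Undersmoothed pilots appear in Horowitz and Mammen (2004). Newey and Robins (2018) combine undersmoothing with separate samples to obtain fast remainder rates. Our lower bound adapts a replication argument used in complexity theory against algorithms with advice (Aaronson 2005; Chung et al. 2020). Methods that update a fit at every row (Chen and Klusowski 2024) or select rows jointly (Gong et al. 2024) lie outside the scheme studied here.

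Section 2 gives the scheme, its lower bound and an estimator attaining it. Section 3 converts the rates into subsample sizes, and Section 4 concludes. All proofs are in Appendix A.

## 2 Optimal subsampling with marginal summaries

### 2.1 Generalized additive models

The rows $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. The covariate $X$ has an unknown density $p$ on $[0,1]^d$, where $d\ge2$ is fixed. Given $X=x$, the response has density

$$\exp\{yf^*(x)-\psi(f^*(x))\},\qquad f^*(x)=\sum_{j=1}^d f_j^*(x_j),$$

with respect to a fixed measure. For $t>0$, the Hölder norm $\|\cdot\|_{C^t}$ controls all derivatives of order less than $t$, together with the Hölder constant of exponent $t-\lceil t\rceil+1$ of the highest ones. The $C^0$ norm is the supremum norm, with no continuity required. Fix $B\ge2$.

**Assumption 1** The function $\psi$ is finite on $\mathbb R$, and $\psi''>0$.

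**Assumption 2** $\|f_j^*\|_{C^s}\le B$ for all $j$, where $s\ge3/2$.

**Assumption 3** $p\ge1/B$ and $\|p\|_{C^\alpha}\le B$, where $\alpha\ge0$.

Assumption 1 covers Gaussian, logistic and Poisson regression. Let $\mathcal F$ be the set of additive functions allowed by Assumption 2, and put $R=dB+1$.

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $|\cdot|$ for the Euclidean norm, and $M_ju=\int u\,dx_{-j}$ for the $j$-th margin of $u$. For univariate functions $a_1,\dots,a_d$, set

$$\mathcal J(a_1,\dots,a_d)=\sum_j\Big\{a_j(x_j)-\frac{d-1}{d}\int a_j\Big\}.$$

Then $\mathcal Au=\mathcal J(M_1u,\dots,M_du)$ is the orthogonal projection of $u$ onto the additive functions. For an additive $h$, we use the components $h_j=M_jh-\frac{d-1}d\int h$ and write $h_{-j}=h-h_j$.

Let $\lceil t\rceil_2$ be the least power of two that is at least $t$, and let $q=\lceil\max(s,\alpha)\rceil$. The space $U_k$ consists of piecewise polynomials of degree at most $q$ on $k$ equal cells of $[0,1]$. Its orthogonal projection $\Pi_k$ has a kernel $\mathcal K_k$, and

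$$\int\mathcal K_k(t,t')^2dt'\le Ck,\qquad \|u-\Pi_ku\|_\infty\le Ck^{-\beta}\|u\|_{C^\beta}\quad(0\le\beta\le q).\tag{1}$$

We write $\Pi_k^{(j)}$ for $\Pi_k$ acting on coordinate $j$. Let $V_k$ be the additive functions with components in $U_k$, and let $\mathcal C_k=\{f\in V_k:\|f\|_\infty\le R\}$.

### 2.2 A general subsampling method and its limits

Fix $A\ge6R$. A *weight* is a function of one of the forms

$$u=y,\qquad u=h(x)\psi'(g(x)),\qquad u=h(x)\psi''(g(x)),$$

where $g$ and $h$ are measurable additive functions bounded by $A$.

Put $K=\lceil n^{1/(2s+1)}\rceil_2$. Let $\Pi^+$, with kernel $\mathcal K^+$, be the projection onto piecewise polynomials of degree at most $2q$ on $K$ cells. The $j$-th *marginal summary* of $u$ is

$$S_j(u)=\mathrm E\{u(X,Y)\mathcal K^+(\cdot,X_j)\}=\Pi^+M_j[p\,\mathrm E(u\mid X)].$$

Thus $S_j(y)-S_j(\psi'(g))$ is the $j$-th block of the GAM score at $g$, and $S_j(h\psi''(g))$ is the $j$-th block of a Hessian–vector product.

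---

**Algorithm 1: General two-stage subsampling, $1\le r\le n/2$**

**Stage 1:** Observe rows $1,\dots,r$, which form a uniform subsample.

**Summaries:** Choose a list of at most $(\log n)^A$ weights. Receive a report $\widehat S_j(u)$ for every listed weight $u$ and every $j$.

**Stage 2:** Scan the remaining rows, keeping row $i$ with probability $\pi_i(x_i,y_i)$, and stop if $r$ rows have been kept. The function $\pi_i$ may depend on Stage 1, the reports, and the rows kept so far with their indices.

**Estimation:** Return any estimator $\widehat f$ based on what has been observed.

---

**Assumption 4** The reports are determined by the list, by rows $r+1,\dots,n$, and possibly by the law of $(X,Y)$. For every fixed list,
$$\mathrm E\|\widehat S_j(u)-S_j(u)\|^2\le C_0K/n.$$

We fix $C_0\ge1$ large enough that the averages $(n-r)^{-1}\sum_{i>r}u(x_i,y_i)\mathcal K^+(\cdot,x_{ij})$ satisfy Assumption 4. A procedure must work for every reporting rule satisfying it, as in the statistical query model of Kearns (1998). Throughout, the constants $c,C$ depend only on $d,s,\alpha,B,\psi,A,C_0$.

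We distinguish three classes of procedures.

- *Class 0* uses no summaries.
- *Class 1* chooses its list before Stage 1.
- *Class 2* is all of Algorithm 1.

The method of Li et al. (2025) belongs to class 0 when it is run with Poisson sampling and its normalizing constant and information matrix are estimated from the pilot.

Let $\mathcal R_i(n,r)$ be the infimum of those $\varepsilon$ for which some procedure of class $i$ has $P(\|\widehat f-f^*\|\le\varepsilon)>1/2$ under every law and reporting rule satisfying Assumptions 1–4. With $\bar s=\max(s,\alpha)$, define

$$\kappa_0=\frac s{2s+1},\qquad \kappa_1=\frac{\bar s}{2\bar s+1},\qquad \kappa_2=1-\frac{a+b}2,$$

where

$$a=\min\Big\{\frac1{2s+1},\frac1{2\alpha+2}\Big\},\qquad b=\min\Big\{\frac{1-a}{2\alpha+1},\frac{2-a}{2s+1}\Big\}.\tag{2}$$

Substitution shows that $\kappa_2$ is the exponent $\kappa$ of the abstract. It also gives $a\le b$, $a+b\le1$ and $sb\le\kappa_2$.

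**Theorem 1** *Under Assumptions 1–4, for $i=0,1,2$, all sufficiently large $n$ and all $1\le r\le n/2$,*

$$\mathcal R_i(n,r)\ge c\big\{r^{-\kappa_i}(\log n)^{-C}+n^{-s/(2s+1)}\big\}.$$

The reports used to prove the first term are within $1/n$ of the population summaries. The obstruction is therefore confounding between covariates, and more accurate summaries of this order do not remove it. The pilot cannot resolve $k=r^a$ small coefficients of $f_1^*$. An unknown $k\times\ell$ table of dependence, with $\ell=r^b$, carries them into the margin of $x_2$. There they can hide a signal of size $\sqrt{k\ell}/r$ in $f_2^*$.

### 2.3 An optimal subsampling method for GAM

Let $\widehat g_k$ maximize the likelihood of $\lfloor r/3\rfloor$ rows over $\mathcal C_k$. All $O_P$ statements refer to $r\to\infty$ and are uniform under the assumptions.

**Lemma 1** *Under Assumptions 1–3, if $r^{1/(2s+1)}\le k\le2r^{1/3}$, then*

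$$\|\widehat g_k-f^*\|=O_P(\sqrt{k/r}),\qquad \|\widehat g_k-f^*\|_\infty=O_P(k/\sqrt r).$$

*If also $k\ge r^{1/(2s)}$, then, uniformly over nonrandom Hilbert–Schmidt operators $\mathcal T$ defined on the additive functions,*

$$\|\mathcal T(\widehat g_k-f^*)\|=O_P(r^{-1/2}\|\mathcal T\|_{\rm HS}).\tag{3}$$

An undersmoothed pilot has a larger error, but by (3) the error is spread over many directions and an integral operator averages most of it away. We therefore use two pilots. A smooth one controls variance, and an undersmoothed one controls bias.

The estimator approximately solves the population score equations

$$G_j(f):=M_j[\{\psi'(f)-\psi'(f^*)\}p]=0,\qquad j=1,\dots,d.$$

Suppose that a fresh batch of rows provides estimates $\widehat G_j(f)$. Starting from $f^{(0)}=0$, we iterate

$$f^{(t)}=\operatorname{Proj}_{\mathcal C_J}\Big[f^{(t-1)}-\lambda\,\mathcal J\big(\Pi_J\widehat G_1(f^{(t-1)}),\dots,\Pi_J\widehat G_d(f^{(t-1)})\big)\Big]\tag{4}$$

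for $t=1,\dots,N$. Step $t$ uses $m_t=\lfloor r/\{6(N-t+1)^2\}\rfloor$ rows, so fewer than $r/3$ are used in total.

**Lemma 2** *Under Assumptions 1–3, there are constants $\lambda,\eta_0>0$ and a choice $N=\lceil C\log r\rceil$ with the following property for large $r$ and $J$. Suppose that, for all $f\in\mathcal C_J$, all $j$ and each batch size $m=m_t$,*

$$\mathrm E\|\Pi_J\{\widehat G_j(f)-G_j(f)\}\|^2\le\eta_0^2\|f-f^*\|^2+\delta^2r/m.\tag{5}$$

*Then $\mathrm E\|f^{(N)}-f^*\|^2\le C(\delta^2+J^{-2s}+r^{-2})$.*

To construct $\widehat G_j$, we apply two smoothers to a batch $X_1,\dots,X_m$:

$$\widehat M_j[u](t)=\frac1m\sum_i\mathcal K_\ell(t,X_{ij})\,u(X_i),\qquad \widetilde M_j[u](t)=\frac1m\sum_i\mathcal K_\ell(t,X_{ij})\,u(t,X_{i,-j}).$$

The second leaves the dependence of $u$ on $x_j$ unsmoothed. Their means are

$$\mathrm E\widehat M_j[u]=\Pi_\ell M_j[up],\qquad \mathrm E\widetilde M_j[u]=M_j[u\,\Pi_\ell^{(j)}p].\tag{6}$$

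By (1) and $p\le B$, both have integrated variance at most $C\ell\|u\|^2/m$. Put $\alpha_0=(4s^2-2s-1)/(8s+2)$, which lies in $(0,s-1/2)$.

---

**Algorithm 2: Rate-optimal subsampling with marginal summaries**

**Stage 1:** Reduce $r$, if necessary, so that $r^{\kappa_2}\le n^{s/(2s+1)}$. Split the subsample into thirds.

- From the first third, compute $\widehat g_k$ with $k=\lceil r^{1/(2s+1)}\rceil_2$. Let $\bar g$ be its $L_2$ projection onto $\mathcal F$, and put $w=\psi''(\bar g)$.
- From the second third, compute $g=\widehat g_{k_0}$ with $k_0=\lceil r^{1/(2s)}\rceil_2$.

**Summaries:** Request $y$, $\psi'(\bar g)$, $\psi'(g)$, $w$, and $w(\bar g-g)_{-j}$ for each $j$.

**Estimation:** Run (4) on the last third with $\ell=\lceil r^b\rceil_2$ and the following choices, and return $f^{(N)}$.

*Case I, $\alpha\le\alpha_0$.* Take $J=\ell$ and

$$\widehat G_j(f)=\widehat S_j(\psi'(\bar g))-\widehat S_j(y)+\widehat M_j[\psi'(f)-\psi'(\bar g)].$$

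For $\alpha>\alpha_0$, take $J=K$. With $\Delta=f-g$ and $\rho(f)=\psi'(f)-\psi'(g)-w\Delta$, set

$$\widehat G_j(f)=\widehat S_j(\psi'(g))-\widehat S_j(y)+\Delta_j\widehat S_j(w)+\widetilde M_j[\rho(f)]+\widehat C_j(f).$$

*Case II, $\alpha_0<\alpha<s-1/2$:*

$$\widehat C_j(f)=\Pi_\ell\widehat S_j\big(w(\bar g-g)_{-j}\big)+\widehat M_j[w(f-\bar g)_{-j}].$$

*Case III, $\alpha\ge s-1/2$:*

$$\widehat C_j(f)=\widetilde M_j\Big[\sum_{l\ne j}\Pi_\ell^{(l)}(w\Delta_l)\Big].$$

---

**Theorem 2** *Under Assumptions 1–4, for each $i=0,1,2$ there is a procedure of class $i$, using only the uniform subsample and the reports, with the following property. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $1\le r\le n/2$,*

$$P\Big[\|\widehat f-f^*\|>C_\epsilon\big\{r^{-\kappa_i}+n^{-s/(2s+1)}\big\}\Big]\le\epsilon.$$

*For $i=2$, Algorithm 2 is such a procedure, with output zero when $r$ is too small for it to be run.*

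Theorems 1 and 2 together identify the minimax rate in each class up to a power of $\log n$. Algorithm 2 never uses Stage 2, so nonuniform sampling can improve on its guarantee by at most such a factor. In its pass through the full data, each row contributes to $O(d)$ of the sums that are used.

## 3 Required subsample sizes

Equating the two terms of the rate gives the following consequence.

**Corollary 1** *Under Assumptions 1–4, the smallest subsample size at which class $i$ attains the full-data rate $n^{-s/(2s+1)}$ is $n^{s/\{(2s+1)\kappa_i\}}$, up to a power of $\log n$.*

Table 1 takes $s=2$, the smoothness order associated with the second-derivative penalty of Li et al. (2025).

**Table 1** Optimal exponents for $s=2$

| Design smoothness $\alpha$ | $\kappa_0$ | $\kappa_1$ | $\kappa_2$ | Required size, class 2 |
|---|---|---|---|---|
| $0$ to $11/18$ | $2/5$ | $2/5$ | $18/25$ | $n^{5/9}$ |
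| $1$ | $2/5$ | $2/5$ | $23/30$ | $n^{12/23}$ |
| $3/2$ | $2/5$ | $2/5$ | $4/5$ | $n^{1/2}$ |
| $2$ | $2/5$ | $2/5$ | $5/6$ | $n^{12/25}$ |
| $4$ | $2/5$ | $4/9$ | $9/10$ | $n^{4/9}$ |

The smoothness of the design affects neither the full-data rate nor the rate of plain subsampling. It matters only when the two sources of information are combined. As $\alpha\to\infty$, the exponent $\kappa_2$ tends to the parametric one-step value $1$, even though $s$ stays fixed.

## 4 Conclusions

In two-stage subsampling for GAMs, sampling probabilities cannot change the minimax exponent, whereas marginal sums from the same pass through the data can. We have found the resulting exponent for every $s\ge3/2$ and $\alpha\ge0$.

The results have limits. The lower bound concerns the weights and reporting rules of Section 2.2. It does not cover two-way tables, responses multiplied by functions of other covariates, or procedures that exploit the exact sampling law of the reports. The estimator is tuned using $s$, $\alpha$ and $B$, and we have not studied it numerically. Adaptation and the logarithmic gap remain open.

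## Appendix A Proofs

### A.1 The lower bound

Here $n$ is large, and $o(\cdot)$ refers to $n\to\infty$. The *record* of a scan lists the rows that were kept and their indices.

**Lemma A1** *Let $P$ and $Q$ have the same covariate density. Suppose their natural parameters are bounded by $1$ and differ by at most $\delta\le(\log n)^{-2}$. For any scanning rule that keeps at most $2r$ of at most $n$ rows, the Kullback–Leibler divergence between the records is at most $C\delta^2r\log^2n$.*

*Proof* Put $D=dP/dQ-1$. Then $|D|\le C\delta(1+|y|)e^{C\delta(1+|y|)}$, so $\int D^4dQ\le C\delta^4$. Outside a set of $Q$-probability at most $n^{-6}$, we have $|y|\le C\log n$ and hence $|D|\le C\delta\log n\le1/2$.

Consider one step with rule $\pi$, and let $Z=\int\pi\,dQ$. Its $\chi^2$ divergence is

$$\int\pi D^2dQ+\frac{(\int\pi D\,dQ)^2}{1-Z},\tag{A1}$$

with $0/0=0$. The first term is at most $C\delta^2(Z\log^2n+n^{-3})$. If $Z\le1/2$, the Cauchy–Schwarz inequality bounds the second term by the first. If $Z>1/2$, the identity $\int\pi D\,dQ=-\int(1-\pi)D\,dQ$ bounds it by $\int D^2dQ\le C\delta^2Z$.

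Finally, $Z\le2\int\pi\,dP+n^{-6}$. Under $P$, the expected sum of $\int\pi\,dP$ over all steps is the expected number of rows kept. The chain rule completes the proof. □

Fix a smooth function $\varphi$ with compact support in $(0,1)$, such that $\varphi(1-t)=-\varphi(t)$ and $\max\varphi=1$. For integers $k\le\ell\le n$, put

$$\varphi_\mu(x_1)=\varphi(kx_1-\mu),\quad 0\le\mu<k,\qquad \chi_\nu(x_2)=\varphi(\ell x_2-\nu),\quad 0\le\nu<\ell.$$

For $v\in\{\pm1\}^k$, $\sigma\in\{\pm1\}^{\ell\times k}$ and $0<\gamma,\tau\le(\log n)^{-2}$, define

$$F_v=\gamma\sum_\mu v_\mu\varphi_\mu,\qquad p_\sigma=1+\tau\sum_{\mu,\nu}\sigma_{\nu\mu}\varphi_\mu\chi_\nu,\qquad z=\frac{\sigma v}{\sqrt k},\qquad \varepsilon=\frac{\gamma\tau}{\sqrt k}.$$

**Lemma A2** *There are a number $\varepsilon_1\asymp\varepsilon$ and additive functions $f_{v,\sigma}$ of $(x_1,x_2)$ with the following properties.*

*(i) $M_j[\psi'(f_{v,\sigma})p_\sigma]=M_j[\psi'(F_v)]$ for all $j$.*

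*(ii) $\|f_{v,\sigma}-F_v\|_\infty\le\min(\gamma,C\varepsilon|z|_\infty)$.*

*(iii) If $|z|_\infty\le\log n$, then $\|f_{v,\sigma}-F_v+\varepsilon_1\sum_\nu z_\nu\chi_\nu\|_\infty=o(\varepsilon)$, and the two components of $f_{v,\sigma}$ have $C^s$ norms at most $C\gamma k^s$ and $C\varepsilon\ell^s\log n$.*

*Proof* Work on $[0,1]^2$, where $\mathcal A$ has norm at most $3$ in the supremum norm. On continuous additive functions with $\|h\|_\infty\le\gamma$, define

$$\Phi(h)=h-\psi''(0)^{-1}\mathcal A[\psi'(F_v+h)p_\sigma-\psi'(F_v)].$$

Since $|\psi''(F_v+h)p_\sigma/\psi''(0)-1|\le C(\gamma+\tau)$, the map $\Phi$ has Lipschitz constant $\eta\le C(\log n)^{-2}$.

For smooth $H$ and $|\theta|\le1$, the antisymmetry of $\varphi$ gives

$$\int H(\theta+F_v)\sum_\mu\sigma_{\nu\mu}\varphi_\mu\,dx_1=\frac{z_\nu}{\sqrt k}\int_0^1H(\theta+\gamma\varphi)\varphi,\tag{A2}$$

and the last integral is $O(\gamma)$. Taking $H=\psi'$ and $\theta=0$, we obtain

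$$\Phi(0)=-\varepsilon_1\sum_\nu z_\nu\chi_\nu,\qquad \varepsilon_1=\frac{\tau\int_0^1\psi'(\gamma\varphi)\varphi}{\psi''(0)\sqrt k}\asymp\varepsilon.$$

Because $|z|_\infty\le\sqrt k$, we have $\|\Phi(0)\|_\infty\le\gamma/2$. Hence $\Phi$ has a fixed point $h$ with $\|h-\Phi(0)\|_\infty\le2\eta\|\Phi(0)\|_\infty$. Put $f_{v,\sigma}=F_v+h$. This proves (ii), the first part of (iii), and (i) for $j=1,2$. Integration gives (i) for $j\ge3$.

For the smoothness bounds, write $f_1=F_v+h_1$ and $f_2=h_2$. Then $\|h_j\|_\infty\le C\varepsilon\log n\le C\gamma$. By (i), on cell $\mu$ we have $f_1=\Theta(\varphi_\mu)$, where $\theta=\Theta(t)$ is the unique root of

$$E(\theta,t)=\int\psi'(\theta+f_2)\Big(1+\tau t\sum_\nu\sigma_{\nu\mu}\chi_\nu\Big)dx_2-\psi'(\gamma v_\mu t).$$

On cell $\nu$ we likewise have $f_2=\Theta(\chi_\nu)$, now with

$$E(\theta,t)=\int\psi'(\theta+f_1)\Big(1+\tau t\sum_\mu\sigma_{\nu\mu}\varphi_\mu\Big)dx_1-\int\psi'(F_v).$$

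In both cases $\partial_\theta E\ge c$ on $[-1,1]^2$, and derivatives of each fixed order are bounded there. In the first case, every derivative involving $\partial_t$ is $O(\gamma)$, because $\int\chi_\nu=0$. In the second case, every such derivative is $O(\varepsilon\log n)$, by replacing $f_1$ with $F_v$ and using (A2).

On differentiating $E(\Theta(t),t)=0$ a total of $i$ times, each term other than $\Theta^{(i)}\partial_\theta E$ contains a $t$-derivative of $E$ or a lower derivative of $\Theta$. By induction, $\Theta^{(i)}$ is $O(\gamma)$ in the first case and $O(\varepsilon\log n)$ in the second. The value $\Theta(0)$ does not depend on the cell, so the pieces join smoothly. Therefore

$$\|f_1^{(i)}\|_\infty\le C\gamma k^i,\qquad \|f_2^{(i)}\|_\infty\le C\varepsilon\ell^i\log n,\qquad 0\le i\le\lceil s\rceil.$$

Interpolation gives (iii). □

Let $P_{v,\sigma}$ be the law with covariate density $p_\sigma$ and natural parameter $f_{v,\sigma}$. Let $Q_{v,\sigma}$ be the law with $p_\sigma$ and $F_v$.

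**Lemma A3** *For every list of weights there is a string of $\lceil\ell(\log n)^{C_1}\rceil$ bits that depends only on $\sigma$ and the list and has the following property. From the string, the list and $v$, all requested summaries under $P_{v,\sigma}$ can be computed with error at most $1/n$.*

*Proof* By Lemma A2(i), $S_j(y)$ depends only on $v$.

The function $\psi$ is real analytic. Hence $\psi'$ and $\psi''$ are within $n^{-2}$ on $[-A,A]$ of polynomials of degree $O(\log n)$ with coefficients of size $n^{O(1)}$. Expanding in the components of $g$ and $h$, every other weight is within $Cn^{-2}$ of a sum of $O(\log^dn)$ products $\prod_lu_l(x_l)$, whose factors are bounded by $n^{O(1)}$.

The margins of $p_\sigma\prod_lu_l$ depend on $\sigma$ only through the two vectors

$$\sigma\Big(\int u_1\varphi_\mu\Big)_\mu\in\mathbb R^\ell,\qquad \sigma^\top\Big(\int u_2\chi_\nu\Big)_\nu\in\mathbb R^k.$$

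The dependence is affine, with coefficients of size $n^{O(1)}$. It suffices to record each coordinate with $O(\log n)$ bits and to apply $\Pi^+$ to the resulting margins. □

We call this string the *advice*. The reports computed from it satisfy Assumption 4. Put $L=4\lceil(\log n)^{C_1+4}\rceil$.

**Lemma A4** *Suppose that a procedure sees $r_1\le r$ uniform rows, then requests its summaries, and then keeps at most $2r$ rows in a scan. Assume that*

$$L^3\le k\le\ell\le n,\qquad r_1\gamma^2\le\frac k{L^3},\qquad r\tau^2\le\frac{k\ell}{L^2},\qquad \max\{\gamma k^s,\tau\ell^\alpha,\varepsilon\ell^s,\varepsilon\sqrt{r_1}\}\le\frac CL.\tag{A3}$$

*Then $P(\|\widehat f-f^*\|\le c\varepsilon)\le1/2$ for some law and reporting rule satisfying Assumptions 1–4.*

*Proof* Suppose not, and use the reports of Lemma A3.

*Step 1: reduction to estimating $z$.* Draw $v$ and $\sigma$ independently and uniformly. Hoeffding's inequality gives $P(|z|_\infty>\log n)=o(1)$ and $\mathrm E|z|_\infty^2\le C\log n$. When $|z|_\infty\le\log n$, the law $P_{v,\sigma}$ satisfies Assumptions 2 and 3, by (A3) and Lemma A2. Define

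$$\widehat z_\nu=-\frac{\ell}{\varepsilon_1\|\varphi\|^2}\int\widehat f\chi_\nu,$$

and call a run *successful* if $|\widehat z-z|\le\sqrt\ell/4$. For small $c$, Lemma A2(iii) and Bessel's inequality show that the success probability is at least $1/2-o(1)$. By averaging, we may fix all randomness of the procedure except its acceptance coins.

Now draw the first $r_1$ rows, denoted by $\mathcal D$, from $Q_{v,\sigma}$ in place of $P_{v,\sigma}$. By Lemma A2(ii), the divergence is at most $Cr_1\varepsilon^2\log n=o(1)$. By Pinsker's inequality, the success probability remains at least $1/2-o(1)$. The likelihood of $\mathcal D$ is now a function of $\sigma$ times a function of $v$. Consequently, $v$ and $\sigma$ are independent given $\mathcal D$.

*Step 2: replication.* Given $(\sigma,\mathcal D)$, draw $v^1,\dots,v^L$ independently from the conditional law of $v$ given $\mathcal D$. For each $t$, complete the procedure with its own independent rows from $P_{v^t,\sigma}$. Each copy has the law of the run in Step 1. All copies share the same advice, since it depends only on $(\sigma,\mathcal D)$. By Markov's inequality applied to the number of failures, at least $L/4$ copies succeed with probability at least $1/3-o(1)$.

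Let $V=k^{-1/2}(v^1,\dots,v^L)$. The mutual information satisfies $I(v^1;v^2)\le I(v;\mathcal D)\le Cr_1\gamma^2$. For independent uniform sign vectors $v,v'$, we have $\mathrm E\exp\{\langle v,v'\rangle^2/(4k)\}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives

$$\mathrm E\langle v^1,v^2\rangle^2\le4k(Cr_1\gamma^2+1).$$

By (A3), $\mathrm E\|V^\top V-I\|_F^2\le C/L$. Let $\mathcal E$ be the event that $\|V\|_{\rm op}\le\sqrt2$ and at least $L/4$ copies succeed. Writing $\mathbb P$ for the law of the replicated experiment, we have

$$\mathbb P(\mathcal E)\ge1/3-o(1).\tag{A4}$$

Let $\mathbb Q$ be the same experiment, with the same reports, but with the scanned rows drawn from $Q_{v^t,\sigma}$. Since $r\varepsilon^2\le\ell/L^2$, Lemmas A1 and A2(ii) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le CLr\varepsilon^2\log^3n=o(L\ell).\tag{A5}$$

*Step 3: fixed advice.* Let $\mathbb Q_\omega$ be $\mathbb Q$ with the advice replaced by a fixed string $\omega$. For every scanned row, reveal also the cell of the $k\times\ell$ grid that contains $(x_1,x_2)$. Let $\mathcal H$ consist of $\mathcal D$, $V$, the $L$ records and these cell labels.

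Each cell has probability $1/(k\ell)$ for every $\sigma$, and within cell $e$ the law of a row involves only the entry $\sigma_e$. The sampling rules are now functions of the observed past. Hence the likelihood ratio $\Lambda_\sigma$ of $\mathcal H$, relative to $\sigma=0$, factors over the entries of $\sigma$. Those entries are therefore independent given $\mathcal H$. Denote their conditional means by $\beta_e$.

We next bound $\mathrm E_0\Lambda_\sigma^2$, where $\mathrm E_0$ is expectation under $\sigma=0$. Condition on the past and on the cell of the next row, and let $Z$ be its acceptance probability under $\sigma=0$. Formula (A1) applies with $|D|\le\tau$ and

$$\Big|\int\pi D\,dQ\Big|\le\tau\min(Z,1-Z).$$

The second moment of the one-step likelihood ratio is thus at most $1+2\tau^2Z$. Acceptance contributes at least $Z/4$ to this moment, and $1-e^{-16\tau^2}\ge8\tau^2$. It follows that the running value of

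$$\Lambda_\sigma^2\exp(-16\tau^2\times\text{number of rows kept})$$

is a supermartingale during the scans. The rows of $\mathcal D$ contribute a factor of at most $(1+\tau^2)^{r_1}$. Therefore

$$\mathrm E_0\Lambda_\sigma^2\le e^{33Lr\tau^2}\le e^{33k\ell/L}.$$

Let $\mathrm E_\sigma$ denote the uniform average over $\sigma$. Then $\prod_e(1+\beta_e^2)=\mathrm E_\sigma\Lambda_\sigma^2/(\mathrm E_\sigma\Lambda_\sigma)^2$, and so

$$\mathrm E_{\mathbb Q_\omega}\prod_e(1+\beta_e^2)^{1/2}=\mathrm E_0(\mathrm E_\sigma\Lambda_\sigma^2)^{1/2}\le e^{17k\ell/L}.$$

Since $1+t\ge2^t$ on $[0,1]$, Markov's inequality yields

$$\mathbb Q_\omega\Big(\sum_e\beta_e^2>k\ell/2\Big)\le e^{-k\ell/10}.\tag{A6}$$

*Step 4: few copies can succeed.* We use the convex concentration inequality of Talagrand (1996). If $T$ is a convex, $\zeta$-Lipschitz function of independent variables in $[-1,1]$, then

$$P(|T-\operatorname{med}T|\ge t)\le4e^{-t^2/(16\zeta^2)}.$$

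For $T\ge0$, this implies $(\mathrm ET^2)^{1/2}\le\operatorname{med}T+8\zeta$.

Condition on a value of $\mathcal H$ with $\|V\|_{\rm op}\le\sqrt2$ and $\sum_e\beta_e^2\le k\ell/2$. For a set $I$ of $L/4$ copies, put $T=\|\sigma V_I-\widehat Z_I\|_F$, where the columns of $\widehat Z_I$ are their estimates. This is a convex, $\sqrt2$-Lipschitz function of $\sigma$, and

$$\mathrm E(T^2\mid\mathcal H)\ge\frac{|I|}k\sum_e(1-\beta_e^2)\ge\frac{|I|\ell}2.$$

If all copies in $I$ succeed, then $T\le\sqrt{|I|\ell}/4$. This has conditional probability at most $4e^{-cL\ell}$.

When the true advice equals $\omega$, the experiments $\mathbb Q$ and $\mathbb Q_\omega$ coincide if they are run on the same rows and coins. Summing over $\omega$ and $I$, and using (A6) and $k\ge L$, we obtain

$$\mathbb Q(\mathcal E)\le\sum_\omega\mathbb Q_\omega(\mathcal E)\le2^{\lceil\ell(\log n)^{C_1}\rceil}\big(2^{L+2}e^{-cL\ell}+e^{-k\ell/10}\big)\le e^{-c'L\ell}.$$

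Data processing and (A5) now give

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(\mathcal E)\}}=o(1),$$

which contradicts (A4). □

**Proof of Theorem 1** Put $\bar r=\max(r,L^{C_2})$ for a sufficiently large constant $C_2$. Replacing $r$ by $\bar r$ in the rates costs only a power of $\log n$.

*Class 2.* In Lemma A4, take $r_1=r$ and

$$k=\lceil\bar r^{\,a}\rceil,\qquad \ell=\lceil\bar r^{\,b}\rceil,\qquad \gamma=L^{-2}\sqrt{k/\bar r},\qquad \tau=L^{-1}\sqrt{k\ell/\bar r}.$$

By (2), we have $k^{2s+1}\le C\bar r$, $k\ell^{2\alpha+1}\le C\bar r$ and $k\ell^{2s+1}\le C\bar r^2$. These inequalities give (A3), and

$$\varepsilon=L^{-3}\sqrt{k\ell}/\bar r\ge L^{-3}\bar r^{-\kappa_2}.$$

*Class 1.* Treat Stage 1 as part of the scan, so that $r_1=0$. Take

$$k=L^3,\qquad \ell=\lceil\bar r^{1/(2\bar s+1)}\rceil,\qquad \gamma=k^{-s}/L,\qquad \tau=L^{-1}\sqrt{\ell/\bar r}.$$

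Since $\varepsilon\le\tau$ and $\tau\ell^{\bar s}\le C/L$, condition (A3) holds. Moreover, $\varepsilon\ge L^{-C}\bar r^{-\kappa_1}$.

*Class 0.* Take $p=1$ and $f^*=F_v$, with $k=\lceil\bar r^{1/(2s+1)}\rceil$ and $\gamma=k^{-s}/\log^2n$. By the Varshamov–Gilbert bound, there are $e^{ck}$ such functions at mutual distance at least $c\gamma$. Lemma A1 bounds their divergences from $f^*=0$ by $o(k)$. Fano's inequality (Tsybakov 2009, Chapter 2) gives $\mathcal R_0\ge c\gamma$.

*The full-data term.* Use the empirical averages as reports, so that the procedure is an estimator based on the $n$ rows. Repeat the last argument with $k=\lceil n^{1/(2s+1)}\rceil$ and $\gamma=c_1k^{-s}$, for a small constant $c_1$. The divergence is at most $Cn\gamma^2\le Cc_1^2k$. This gives $\mathcal R_i\ge cn^{-s/(2s+1)}$ for each $i$. □

### A.2 The upper bound

**Proof of Lemma 1** Let $\boldsymbol b(x)$ be an orthonormal basis of $V_k$, so that $|\boldsymbol b(x)|^2\le Ck$. Put $f^{[k]}=\sum_j\Pi_kf_j^*$. By (1), $\|f^{[k]}-f^*\|_\infty\le Ck^{-s}$, and $f^{[k]}\in\mathcal C_k$ for large $r$. Write $P_r$ for the sample average, and define

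$$\widehat g_k=f^{[k]}+\boldsymbol b^\top\theta,\qquad \xi=P_r[\{y-\psi'(f^{[k]})\}\boldsymbol b],\qquad \widehat H=P_r[\psi''(f^{[k]})\boldsymbol b\boldsymbol b^\top].$$

The matrix $H=\mathrm E\widehat H$ has eigenvalues in $[c,C]$. Direct calculation gives

$$|\mathrm E\xi|\le Ck^{-s},\qquad \operatorname{Cov}(\xi)\preceq CI/r,\qquad \mathrm E\|\widehat H-H\|_F^2\le Ck^2/r\to0.$$

With probability tending to one, the empirical and Lebesgue norms are therefore equivalent on $V_k$, and the negative log-likelihood is strongly convex on $\mathcal C_k$. Comparing its values at $\widehat g_k$ and $f^{[k]}$ gives $|\theta|\le C|\xi|=O_P(\sqrt{k/r})$. Hence $\|\boldsymbol b^\top\theta\|_\infty=O_P(k/\sqrt r)=o_P(1)$. This proves the first two claims and shows that the constraint is inactive with probability tending to one.

The score equation then reads $\widehat H\theta=\xi-P_r[e\boldsymbol b]$, where $|e|\le C(\boldsymbol b^\top\theta)^2$. By the equivalence of norms,

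$$|P_r[e\boldsymbol b]|\le C(P_re^2)^{1/2}\le C\|\boldsymbol b^\top\theta\|_\infty|\theta|=O_P(k^{3/2}/r).$$

The same bound holds for $|(\widehat H-H)\theta|$. Thus, in $L_2$,

$$\widehat g_k-f^*=\boldsymbol b^\top H^{-1}(\xi-\mathrm E\xi)+O_P(k^{-s}+k^{3/2}/r).$$

The remainder is $O_P(r^{-1/2})$ when $r^{1/(2s)}\le k\le2r^{1/3}$. The leading term has covariance operator at most $CI/r$, so its image under $\mathcal T$ has mean square at most $C\|\mathcal T\|_{\rm HS}^2/r$. This proves (3). □

**Proof of Lemma 2** The function $G(f)=\mathcal J(\Pi_JG_1(f),\dots,\Pi_JG_d(f))$ is the orthogonal projection of $\{\psi'(f)-\psi'(f^*)\}p$ onto $V_J$. For $f,f'\in\mathcal C_J$, we therefore have

$$\langle G(f)-G(f'),f-f'\rangle\ge c\|f-f'\|^2,\qquad \|G(f)-G(f')\|\le C\|f-f'\|.$$

For a small constant $\lambda$, the map $f\mapsto f-\lambda G(f)$ has Lipschitz constant $\vartheta<1$ on $\mathcal C_J$. Also $f^{[J]}\in\mathcal C_J$ and $\|G(f^{[J]})\|\le CJ^{-s}$.

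Put $e_t=(\mathrm E\|f^{(t)}-f^{[J]}\|^2)^{1/2}$. Projection onto $\mathcal C_J$ is nonexpansive, and batch $t$ is independent of $f^{(t-1)}$. By (5) and Minkowski's inequality,

$$e_t\le(\vartheta+C\eta_0)e_{t-1}+CJ^{-s}+C\delta(N-t+1).$$

Choose $\eta_0$ so that $\vartheta'=\vartheta+C\eta_0<1$, and choose $N$ so that $(\vartheta')^N\le1/r$. Since $\sum_{i\ge0}(i+1)(\vartheta')^i<\infty$, we obtain $e_N\le C(\delta+J^{-s}+r^{-1})$. □

**Proof of Theorem 2** All estimators below are bounded, so it suffices to consider large $r$.

*Classes 0 and 1.* In class 0, and in class 1 when $\alpha\le s$, use $\widehat g_k$ with $k=\lceil r^{1/(2s+1)}\rceil_2$ and apply Lemma 1. In class 1 with $\alpha>s$, request only the weight $y$. Run (4) with $J=K$, $\ell=\lceil r^{1/(2\alpha+1)}\rceil_2$ and

$$\widehat G_j(f)=\widetilde M_j[\psi'(f)]-\widehat S_j(y).$$

Given the reports, (1) and (6) yield (5) with $\delta^2=O_P(\ell/r+\ell^{-2\alpha}+K/n)$. Lemma 2 gives the result.

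*Class 2.* Reducing $r$ as in Algorithm 2 does not change the order of the claimed bound. Afterwards $r^{\kappa_2/s}\le K$. Since $sb\le\kappa_2$ and $\kappa_2\ge1/2$, both $\ell$ and $k_0$ divide $K$. The set $\mathcal F$ is closed and convex, so Lemma 1 gives

$$\|\bar g-f^*\|=O_P(r^{-s/(2s+1)}).\tag{A7}$$

Condition on both pilots and on the reports. The last third of the subsample is independent of them. Let $\delta_S^2$ be the sum of the squared reporting errors, so that $\delta_S^2=O_P(K/n)$. By Lemma 2, it suffices to verify (5) with $\delta^2=O_P(r^{a+b-2}+K/n)$ and to bound $J^{-s}$. Note that $\ell/m_t\to0$ uniformly in $t$.

*Case I.* Apart from the reporting errors, $\Pi_\ell\widehat G_j(f)$ is unbiased for $\Pi_\ell G_j(f)$, by (6). Its integrated variance is at most

$$C\frac\ell m\big(\|f-f^*\|^2+\|\bar g-f^*\|^2\big).\tag{A8}$$

Here $a=1/(2s+1)$, so (A7) gives $(\ell/r)\|\bar g-f^*\|^2=O_P(r^{a+b-2})$. Moreover $sb=\kappa_2$ in this case, so $J^{-s}\le r^{-\kappa_2}$.

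*Terms common to Cases II and III.* Now $J^{-s}\le n^{-s/(2s+1)}$. Also $\alpha>0$ and $b=(1-a)/(2\alpha+1)$, so

$$\ell^{-\alpha}\to0,\qquad \ell^{-2\alpha}/r\asymp r^{a+b-2}.\tag{A9}$$

We start from the exact identity

$$G_j(f)=M_j[\{\psi'(g)-\psi'(f^*)\}p]+\Delta_jM_j[wp]+M_j[\rho(f)p]+M_j[w\Delta_{-j}p].\tag{A10}$$

The function $\Delta_j$ is bounded and lies in $U_K$. Because $\Pi^+$ uses degree $2q$, we have $\Pi_K(\Delta_j\Pi^+u)=\Pi_K(\Delta_ju)$ for every $u\in L_2$. After applying $\Pi_K$, the first two terms of (A10) are therefore estimated with error at most $C\delta_S$.

By (1) and (6), the third term is estimated with mean squared error at most $C(\ell^{-2\alpha}+\ell/m)\|\rho(f)\|^2$. We have $\|\rho(f)\|\le C\|f-f^*\|+\|\rho(f^*)\|$. Taylor's theorem, Lemma 1 and $s\ge3/2$ give

$$\|\rho(f^*)\|\le C\|g-f^*\|_\infty\big(\|g-f^*\|+\|\bar g-f^*\|\big)=O_P(k_0^{3/2}/r)=O_P(r^{-1/2}).$$

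By (A9), this term contributes $O_P(r^{a+b-2})$ to $\delta^2$, and $o(1)$ to the coefficient of $\|f-f^*\|^2$ in (5). It remains to treat the fourth term of (A10).

*Case II.* Apart from the reporting error, $\widehat C_j(f)$ has mean $\Pi_\ell M_j[w\Delta_{-j}p]$. Its bias is $\mathcal T\Delta$, where

$$\mathcal Th=M_j\big[h_{-j}\{\Pi_\ell^{(j)}(wp)-wp\}\big].$$

Since $\bar g\in\mathcal F$ and $\alpha<s$, the product $wp$ has bounded $C^\alpha$ norm. The kernel in braces is thus $O(\ell^{-\alpha})$, and $\|\mathcal T\|_{\rm HS}\le C\ell^{-\alpha}$. The operator $\mathcal T$ depends on the data only through $\bar g$, which is independent of $g$. Applying (3) conditionally on $\bar g$ gives

$$\|\mathcal T\Delta\|\le C\ell^{-\alpha}\|f-f^*\|+\|\mathcal T(f^*-g)\|,\qquad \|\mathcal T(f^*-g)\|=O_P(\ell^{-\alpha}r^{-1/2}).\tag{A11}$$

The integrated variance is bounded by (A8), again with $a=1/(2s+1)$. Together with (A9), this verifies (5).

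*Case III.* Put $\mathcal Sh=\sum_{l\ne j}\Pi_\ell^{(l)}(wh_l)$. By (6) and the self-adjointness of $\Pi_\ell^{(l)}$, the bias of $\widehat C_j(f)=\widetilde M_j[\mathcal S\Delta]$ is $\mathcal T\Delta$, where now

$$\mathcal Th=\sum_{l\ne j}M_j\big[wh_l\{\Pi_\ell^{(l)}\Pi_\ell^{(j)}p-p\}\big].$$

Again $\|\mathcal T\|_{\rm HS}\le C\ell^{-\alpha}$, so (A11) holds.

The operator $\mathcal S$ has bounded operator norm. Its $l$-th summand acts on $h_l(t)$ through the kernel $\mathcal K_\ell(x_l,t)\,w(t,x_{-l})$, so (1) gives $\|\mathcal S\|_{\rm HS}^2\le C\ell$. The integrated variance of $\widehat C_j(f)$ is at most

$$C\frac\ell m\big(\|f-f^*\|^2+\|\mathcal S(f^*-g)\|^2\big),$$

and $\|\mathcal S(f^*-g)\|^2=O_P(\ell/r)$ by (3). Since $a=b$ in this case, $\ell^2/r^2\asymp r^{a+b-2}$. This verifies (5).

In all three cases, Lemma 2 and Markov's inequality complete the proof. □
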